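# Sticking the Landing Can Be Exponentially Faster: High-Accuracy Black-Box Variational Inference without Perfect Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the sticking-the-landing (STL) estimator can make black-box variational inference (BBVI) exponentially faster, both in the accuracy and in the dimension. For a perfectly specified autoregressive flow of depth $D$ whose conditionals have condition number $\kappa$, projected stochastic gradient descent with STL and a fixed stepsize reaches accuracy $\epsilon$ in $\widetilde O(\kappa D)+O(\kappa\log(1/\epsilon))$ steps. This holds even when the gradient variance is exponential in $D$. With the standard estimator, every coordinatewise optimizer, including Adam, needs $\Omega(2^{D/2}+1/\epsilon)$ samples on a flow with $\kappa=1$. We then remove perfect specification. For every analytic posterior on a box with bounded treewidth and bounded local interactions, BBVI with STL reaches KL divergence $\epsilon$ from the exact posterior in $\mathrm{poly}(d,\log(1/\epsilon))$ gradient evaluations. Finally, for misspecified location-scale families, we determine exactly when STL beats the standard estimator at the optimum.

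## 1 INTRODUCTION

The convergence theory of black-box variational inference (BBVI) mostly concerns location-scale families and log-concave posteriors. There, the standard gradient estimator gives a complexity of $O(1/\epsilon)$ under strong log-concavity (Domke et al., 2023; Kim et al., 2023). Kim et al. (2024), and concurrently Domke et al. (2023), showed that the sticking-the-landing estimator (STL; Roeder et al., 2017) improves this to $O(\log(1/\epsilon))$ when the family contains the posterior.

Two questions remain. First, a location-scale family contains the posterior only if the posterior is an affine image of the base distribution, which in practice means that it is Gaussian. Does BBVI have a high-accuracy guarantee for non-conjugate models? Second, Kim et al. (2024) ask whether STL should be preferred to the standard estimator, and leave this open for misspecified families.

Normalizing flows are the natural setting for the first question, because they can approximate the posterior arbitrarily well. STL works well for them in experiments (Agrawal et al., 2020; Vaitl et al., 2022). However, their objective is non-convex, and their pathwise gradients contain products of Jacobians that can grow exponentially with depth (Parmas et al., 2018; Metz et al., 2021). Away from the optimum, STL has this exploding variance too. An analysis through a variance bound therefore prescribes an exponentially small stepsize.

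We show that STL needs no such stepsize. Under perfect specification, the noise that one conditional passes to earlier conditionals is proportional to its own error. The last conditionals receive no such noise, so they converge linearly, and the noise they emit dies out. An exponential amplification then costs only its logarithm. With the standard estimator the last conditionals keep fluctuating, and this argument fails.

**Contributions.** Appendix A lists the results, and Appendix B discusses earlier work.

- **STL converges linearly despite exploding gradients.** In Theorem 1, the stepsize and the rate depend only on the individual conditionals. The Jacobians enter the complexity through a logarithm.
- **The standard estimator can take exponential time.** Theorem 2 proves this at constant accuracy, for every coordinatewise optimizer and schedule.
- **High accuracy does not require perfect specification.** Theorem 3 gives a polylogarithmic dependence on $1/\epsilon$ for analytic posteriors, which may be multimodal.
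- **We compare the estimators exactly under misspecification.** For location-scale families, Theorem 4 shows that STL has lower asymptotic risk exactly when a mean variance inflation factor is below two.

## 2 PRELIMINARIES

**Notation.** $|\cdot|$ is the Euclidean norm or the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $c$ denotes positive universal constants whose value may change.

### 2.1 Variational Inference

Given a posterior $\pi$ and a family $\{q_\lambda\}_{\lambda\in\Lambda}$, we minimize $F(\lambda)=\mathrm D_{\rm KL}(q_\lambda,\pi)$. BBVI runs projected stochastic gradient descent (SGD),

$$\lambda^{t+1}=\mathrm{proj}_\Lambda\big(\lambda^t-\gamma\, g(\lambda^t;u^t)\big),\tag{1}$$

with independent noise $u^t$. Each step evaluates $\nabla\log\pi$ once.

### 2.2 Variational Family

Split $z$ into blocks $z_1,\dots,z_n$. Fix a directed acyclic graph with parents $\mathrm{pa}(i)\subseteq\{1,\dots,i-1\}$ and children $\mathrm{ch}(i)$. The *height* $\mathrm{ht}(i)$ is the number of edges in the longest directed path starting at $i$. The *depth* is $D=1+\max_i\mathrm{ht}(i)\le n$.

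**Definition 1 (Autoregressive Flow).** A sample $z=\mathcal T_\lambda(u)$ of $q_\lambda$ is generated by

$$z_i=\mathcal T_i(u_i;z_{\mathrm{pa}(i)},\lambda_i),\qquad i=1,\dots,n,$$

where the $u_i$ are independent with fixed laws. The conditional densities are $q_i(z_i\mid z_{\mathrm{pa}(i)};\lambda_i)$. Both $\mathcal T_i$ and $\log q_i$ are continuously differentiable in $(z,\lambda)$. The domain is $\Lambda=\prod_i\Lambda_i$, with each $\Lambda_i$ closed and convex. A block may have no parameters.

These are masked, or forward, autoregressive flows (Papamakarios et al., 2017; Ko and Domke, 2025) without weight sharing between blocks.

### 2.3 Gradient Estimators

**Definition 2 (STL and Standard Estimators).**

$$g^{\rm STL}=\nabla_\lambda\log\frac{q_\nu}{\pi}\big(\mathcal T_\lambda(u)\big)\Big|_{\nu=\lambda},\qquad g^{\rm std}=\nabla_\lambda\Big[\log\frac{q_\lambda}{\pi}\big(\mathcal T_\lambda(u)\big)\Big].$$

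Thus $g^{\rm std}=g^{\rm STL}+s$, where $s=\nabla_\lambda\log q_\lambda(z)$ is the score. In §3.2 and §3.4, $g^{\rm std}$ coincides with the closed-form entropy estimator studied by Kim et al. (2024).

### 2.4 Conditions on the Conditionals

Fix a reference parameter $\lambda^\circ\in\Lambda$. Write $\Delta=\lambda-\lambda^\circ$ and

$$h_i(z)=\log\frac{q_i(z_i\mid z_{\mathrm{pa}(i)};\lambda_i)}{q_i(z_i\mid z_{\mathrm{pa}(i)};\lambda_i^\circ)},\qquad g_i^{\rm loc}=(\partial_{\lambda_i}\mathcal T_i)^\top\nabla_{z_i}h_i .$$

The *local estimator* $g^{\rm loc}_i$ is STL for the task of fitting the $i$th conditional alone. Expectations and norms below are taken under $q_\lambda$.

**Assumption 1 (Local Conditioning).** There are $0<\mu\le L$ such that, for all $\lambda\in\Lambda$ and all $i$,

$$\langle\mathbb E g_i^{\rm loc},\Delta_i\rangle\ \ge\ \max\big\{\mu|\Delta_i|^2,\ L^{-1}\mathbb E|g_i^{\rm loc}|^2\big\}.$$

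We write $\kappa=L/\mu$.

**Assumption 2 (Moments).** There is $W\ge1$ such that, for all $\lambda\in\Lambda$, all $i$, all $j\in\mathrm{pa}(i)$ and all $l\in\mathrm{pa}(i)\cup\{i\}$,

$$\|\partial_{\lambda_i}\mathcal T_i\|_{4D}\le W,\quad \|\partial_{z_j}\mathcal T_i\|_{4D}\le W,\quad \|\nabla_{z_l}h_i\|_4\le W|\Delta_i|,\quad \mathbb Eh_i\le W|\Delta_i|^2 .$$

Neither assumption involves $\pi$. We verify both for affine flows in §3.1 and for a universal family in §3.3.

Misspecification is measured by a uniform version of the fourth-order Fisher–Hyvärinen divergence:

$$r=\log\frac{q_{\lambda^\circ}}{\pi},\qquad \delta=\sup_{\lambda\in\Lambda}\max_i\big(\mathbb E_{q_\lambda}|\nabla_{z_i}r|^4\big)^{1/4}.$$

## 3 MAIN RESULTS

All proofs are in Appendix C.

### 3.1 Theoretical Analysis of the STL Estimator

**Key Lemma.** Apart from misspecification, the non-local part of each block of the gradient is controlled by the errors of blocks of strictly smaller height.

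**Lemma 1.** *Under Assumption 2, there are functions $\beta_i(\lambda)\ge0$ such that*

$$\|g_i^{\rm STL}-g_i^{\rm loc}\|_2\le W\beta_i,\qquad \beta_i\le\delta+\sum_{j\in\mathrm{ch}(i)}\big(2W^2|\Delta_j|+W\beta_j\big).$$

The $\beta_i$ can be exponentially large. Since the recursion is triangular, their size does not affect the rate.

**Theorem 1 (Linear Convergence with STL).** *Let Assumptions 1 and 2 hold, and set $B=16nW^3/\min(\mu,1)$. For every $\lambda^0\in\Lambda$ and every $0<\gamma\le1/L$, iteration (1) with STL satisfies*

$$\big(\mathbb E|\lambda^T-\lambda^\circ|^2\big)^{1/2}\le B^D\Big(e^{-\gamma\mu T/4}\,|\lambda^0-\lambda^\circ|+\delta\Big).$$

**Corollary 1 (Complexity under Perfect Specification).** *If $\pi=q_{\lambda^\circ}$ and $\gamma=1/L$, then $\mathbb E\,\mathrm D_{\rm KL}(q_{\lambda^T},\pi)\le\epsilon$ whenever*

$$T\ge2\kappa\Big(2D\log B+\log\frac{W|\lambda^0-\lambda^\circ|^2}{\epsilon}\Big).$$

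**Remark 1.** All blocks are updated simultaneously, with one sample and one stepsize. The heights appear only in the proof.

**Proposition 1 (Affine Flows).** *Consider scalar blocks*

$$z_i=\langle a_i,\phi_i\rangle+e^{\langle b_i,\phi_i\rangle}u_i,\qquad u_i\sim\mathcal N(0,1),\qquad \Lambda_i=\{|a_i|\le R,\ |b_i|\le S\}.$$

*Let the features $\phi_i(z_{\mathrm{pa}(i)})$ be continuously differentiable, with $|\phi_i|\le1$, $|\partial_{z_j}\phi_i|\le K$, and $\mathbb E_{q_\lambda}\phi_i\phi_i^\top\succeq\nu\mathbf I$ on $\Lambda$ for some $\nu>0$. Then Assumptions 1 and 2 hold for every $\lambda^\circ\in\Lambda$, with*

$$\mu=\nu e^{-4S},\qquad L\le ce^{cS},\qquad W\le ce^{cS}\sqrt D\,(1+K)(1+R).$$

**Remark 2 (A Chaotic Chain).** Take $\phi_1=1$ and $\phi_i=(1,\sin z_{i-1},\cos z_{i-1})/\sqrt2$. Given the earlier blocks, $z_{i-1}$ is Gaussian with scale in $[e^{-S},e^S]$. By periodicity and compactness, $\nu$ can be taken to depend only on $S$. For fixed $R$ and $S$, the complexity is $O(n\log n+\log(1/\epsilon))$.

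For $R\ge3$ this family contains the chain $z_i=2\sin z_{i-1}+u_i$. Each factor $4\cos^2z_i$ has conditional mean at least $2(1-e^{-2})>1.7$. Hence $\mathbb E|\partial z_n/\partial z_1|^2\ge1.7^{\,n-1}$.

### 3.2 Theoretical Analysis of the Standard Estimator

**Definition 3 (Coordinatewise Optimizer).** An optimizer with budget $N$ queries points $\lambda^1,\dots,\lambda^N$, receives a one-sample gradient at each, and outputs $\lambda^{N+1}$. It is *coordinatewise* if the $j$th coordinate of each $\lambda^t$ is a function of a shared random seed and of the $j$th coordinates of the earlier gradients.

This includes SGD with any schedule, momentum, diagonal AdaGrad, RMSProp and Adam. It allows minibatches, coordinatewise clipping, box projections and iterate averaging.

Let $D\ge3$ and $\mathbf e(x)=(\cos x,\sin x)$. Consider the two-parameter flow with standard Gaussian noise and $\Lambda=[-1,1]^2$ given by

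$$z_1=\lambda_1+u_1,\qquad z_i=2z_{i-1}+u_i\quad(1<i<D),\qquad z_D=\lambda_2\,\mathbf e(z_{D-1})+u_D\in\mathbb R^2.\tag{2}$$

**Theorem 2 (Exponential Separation).** *Let $\pi=q_{\lambda^\circ}$ belong to the family (2). Assumptions 1 and 2 hold with $\mu=L=1$ and $W=2$.*

1. *With STL and $\gamma=1$, iteration (1) reaches $\lambda^\circ$ exactly after two steps, from any initialization.*
2. *With the standard estimator, every coordinatewise optimizer with budget $N\ge1$ satisfies*

$$\sup_{\lambda^\circ\in\Lambda}\mathbb E\,\mathrm D_{\rm KL}(q_{\lambda^{N+1}},\pi)\ \ge\ \begin{cases}3/32&\text{if }N\le2^{(D-9)/2},\\ 1/(32N)&\text{for every }N.\end{cases}$$

**Remark 3 (Variance Bounds Miss This Effect).** Here $F(\lambda)=|\Delta|^2/2$, so the difficulty comes entirely from the estimator. Moreover, $\mathbb E|g^{\rm STL}|^2=|\Delta|^2+4^{D-2}\Delta_2^2$. The quadratic variance analysis of Domke et al. (2023) and Kim et al. (2024) would prescribe a stepsize of order $4^{-D}$ even for STL.

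**Remark 4.** The growth of the middle variables is irrelevant. Reducing them modulo $2\pi$ changes neither $F$ nor the estimators.

### 3.3 Non-Asymptotic Complexity without Perfect Specification

The error floor in Theorem 1 is $B^D\delta$. For analytic posteriors, $\delta$ decreases exponentially with the degree of the flow, while $B$ and $\kappa$ grow polynomially. This gives a guarantee whose assumptions concern only the posterior.

**Assumption 3 (Posterior).** The posterior is $\pi\propto e^U$ on $[-1,1]^d$, where $U$ is $C^\infty$ on the closed cube and $|\partial_jU|\le G$ for some $G\ge1$. It factorizes as $\prod_i\pi(z_i\mid z_{\mathrm{pa}(i)})$ along a known graph of depth $D$ with $|\mathrm{pa}(i)|\le k$, where $k\ge1$.

Every density factorizes with $d-1$ parents per variable. A graphical model of treewidth $k$ factorizes with $k$ parents, by variable elimination (Lauritzen, 1996).

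**Definition 4 (Flow of Degree $M$).** Let $\psi_i(z_i,z_{\mathrm{pa}(i)})$ collect the tensor Legendre polynomials of degree at most $M$ in each variable and at least one in $z_i$. Normalize them to be orthonormal under the uniform probability measure. Set

$$q_i(z_i\mid z_{\mathrm{pa}(i)};\lambda_i)\propto e^{\langle\lambda_i,\psi_i\rangle},\qquad\Lambda_i=\{\lambda_i:\sup|\langle\lambda_i,\psi_i\rangle|\le G+2\}.$$

The map $\mathcal T_i$ is the quantile function of $q_i$, and $u_i$ is uniform on $[0,1]$.

**Theorem 3 (High-Accuracy BBVI).** *Let Assumption 3 hold and let $\epsilon\in(0,1)$. There are a degree $M$, a fixed stepsize $\gamma$ and a number of steps $T$ such that iteration (1) with STL achieves*

$$\mathbb E\,\mathrm D_{\rm KL}(q_{\lambda^T},\pi)\le\epsilon$$

*from every $\lambda^0\in\Lambda$. They can be chosen with the following bounds.*

1. *For each fixed $\pi$, $T\le\epsilon^{-o(1)}$ as $\epsilon\to0$.*
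2. *Suppose $U$ extends holomorphically, with $|\partial_jU|\le G$, to the set of $w\in\mathbb C^d$ with $\mathrm{dist}(w_j,[-1,1])<\omega$ for all $j$, where $0<\omega\le1$. Then*

$$T\le\Big(\frac{2e^Gk}{\omega}\Big(D\log(2d)+\log\frac1\epsilon\Big)\Big)^{ck}.$$

*In the second case, $M$, $\gamma$ and $T$ depend only on the displayed quantities. The number of parameters per conditional obeys the same bound as $T$.*

**Remark 5.** The error is measured against the exact posterior. For a fixed analytic model, it is at most $\exp(-T^{a})$ for some $a>0$ and all large $T$. For smoothing in an analytic state-space model with a fixed compact state box and uniformly bounded potentials, $k$, $G$ and $\omega$ do not depend on the length of the series. The complexity is then $\mathrm{poly}(d,\log(1/\epsilon))$.

### 3.4 When Is STL Better under Misspecification?

We now return to the location-scale family $z=m+Cu$, with $u\sim\varphi$ and $\lambda=(m,C)\in\mathbb R^p$. The matrix $C$ has a positive diagonal, and is either diagonal (mean-field) or lower triangular (full-rank).

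At a stationary point $\lambda^*$ of $F$, let $H=\nabla^2F(\lambda^*)$ and let $\mathcal I=\mathbb E\,ss^\top$ be the Fisher information. When $H\succ0$, define the *asymptotic risk*

$$\mathcal R(g)=\tfrac12\mathrm{tr}\big(H^{-1}\mathrm{Cov}\,g(\lambda^*)\big).$$

Whenever the central limit theorem of Polyak and Juditsky (1992) applies, this is the mean of the limit law of $T\,(F(\bar\lambda^T)-F(\lambda^*))$ for averaged SGD.

**Theorem 4 (Factor-Two Rule).** *Let $\log\pi$ and $\log\varphi$ be $C^2$ on $\mathbb R^d$ with bounded Hessians, and let $\varphi$ have finite fourth moments. At every stationary point,*

$$\mathrm{Cov}\,g^{\rm std}-\mathrm{Cov}\,g^{\rm STL}=2H-\mathcal I.$$

*If $H\succ0$ and $\rho_1,\dots,\rho_p$ are the eigenvalues of $H^{-1}\mathcal I$, then*

$$\mathcal R(g^{\rm std})-\mathcal R(g^{\rm STL})=\tfrac12\sum_{j=1}^p(2-\rho_j).$$

**Remark 6 (Interpretation).** The covariance of $s$ under $q_{\lambda^*}$ is $\mathcal I$. The linear response estimate of its posterior covariance (Giordano et al., 2018) is $\mathcal IH^{-1}\mathcal I$. So the $\rho_j$ are the factors by which linear response inflates the variational variances. STL has lower risk exactly when their mean is below two.

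**Corollary 2 (Log-Concave Posteriors).** *Suppose in addition that $\varphi$ is standard Gaussian and $\pi$ is log-concave. At $\lambda^*$, no coordinate of $g^{\rm STL}$ has larger variance than the same coordinate of $g^{\rm std}$, and the location coordinates have strictly smaller variance. This holds for both families, however misspecified they are.*

**Remark 7 (Lower Variance, Higher Risk).** Let $\pi$ be Gaussian with precision $P$, and use the mean-field Gaussian family. Write $P_0$ for the diagonal part of $P$. Then $C^*=P_0^{-1/2}$, $H=\mathrm{blockdiag}(P,2P_0)$ and $\mathcal I=\mathrm{blockdiag}(P_0,2P_0)$. Therefore

$$\mathcal R(g^{\rm std})-\mathcal R(g^{\rm STL})=\tfrac12\sum_i\big(3-P_{ii}(P^{-1})_{ii}\big).$$

Strong correlations do make STL worse, as Kim et al. (2024) suggested. By Corollary 2, however, the cause is not a larger total variance. STL moves noise into directions where $F$ is flat.

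## 4 DISCUSSIONS

**Limitations.**

- Theorem 3 counts gradient evaluations. It treats one-dimensional integrals, quantiles and convex projections as exact.
- Its bound is exponential in $Gk$, and $G$ grows as the posterior concentrates. The degree of the flow also grows with $\log(1/\epsilon)$, so the overall rate is stretched exponential rather than strictly linear.
- For deep flows, the floor in Theorem 1 is informative only when $\delta$ is exponentially small.
- Theorem 2 does not cover optimizers that couple coordinates, such as norm clipping, or score-function estimators.
- We have not verified Assumption 1 for conditioners with trained hidden layers.

**Conclusions.** The value of STL depends on the family. In a misspecified location-scale family, it changes the constant of the $1/T$ rate, in the direction given by the factor-two rule. In an autoregressive flow, it can replace exponential time by polynomial time. It also gives plain BBVI a high-accuracy guarantee for non-conjugate posteriors.

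## A OVERVIEW OF THEOREMS

| Description | Result | Section |
|---|---|---|
| Triangular noise structure of STL | Lemma 1 | C.1 |
| Linear convergence of STL for autoregressive flows | Theorem 1, Corollary 1 | C.2 |
| Affine flows satisfy the assumptions | Proposition 1 | C.3 |
| Exponential lower bound for the standard estimator | Theorem 2 | C.4 |
| High accuracy without perfect specification | Theorem 3 | C.5 |
| Exact comparison under misspecification | Theorem 4, Corollary 2 | C.6 |

## B RELATED WORKS

**Complexity of BBVI.** The closest works are Kim et al. (2024) and Domke et al. (2023). From them we take the idea that STL noise proportional to the error gives a linear rate. The use of a fourth-order Fisher–Hyvärinen divergence comes from Kim et al. (2024). The principle that vanishing variance gives geometric convergence also appears in adaptive importance sampling (Kollman et al., 1999).

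Later results for Gaussian families improve the dependence on the condition number (Kim et al., 2026; Park et al., 2026). They assume strong log-concavity and keep a $1/\epsilon$ term for non-Gaussian targets. Sheng et al. (2025) treat star-structured families under log-concavity. Quasi-Monte Carlo can improve the polynomial rate (Buchholz et al., 2018). We know of no published polylogarithmic guarantee for BBVI without perfect specification.

**The Triangular Domain of Kim et al. (2024).** We do not use their STL variance bound. It needs a lower bound on the singular values of $C$, as imposed by Domke et al. (2023), and a bound on the diagonal is not enough.

To see this, take $\pi=\varphi=\mathcal N(0,\mathbf I)$ and $m=0$. Let $C$ have ones on the diagonal and $-2$ on the subdiagonal. The location part of STL is $(C-C^{-\top})u$. Its second moment is at least $4^{d-1}$, because $C^{-1}$ has the entry $2^{d-1}$. Yet $|\lambda-\lambda^*|^2=4(d-1)$.

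**Triangular Transports.** Spantini et al. (2018) relate sparse transports to graphical structure. Zech and Marzouk (2022) prove exponential approximation rates for analytic densities, whereas Theorem 3 concerns finding an approximation by SGD. Baptista et al. (2020) study the landscape of the forward KL objective, which requires samples from the target. Differentiating quantile functions follows Figurnov et al. (2018).

**Policy Gradients.** Backward induction for non-convex finite-horizon problems is known from control (Bhandari and Russo, 2024), with quantitative versions by Chen et al. (2024). Chen et al. (2026) prove linear convergence of entropy-regularized softmax policy gradient beyond the tabular case. Theorem 1 applies backward induction to the noise of a pathwise estimator. Theorem 2 shows that a benign landscape alone does not give polynomial time.

**Comparing Estimators.** Geffner and Domke (2020) select estimators using estimated second moments. The proof of Theorem 4 is a Stein-type integration by parts, similar to the classical information equality.

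## C PROOFS

### C.1 Proof of Lemma 1

We have $\log q_\lambda-\log\pi=r+\sum_jh_j$. The function $h_j$ depends on $z_i$ only if $j=i$ or $j\in\mathrm{ch}(i)$. The reverse-mode chain rule therefore gives

$$g_i^{\rm STL}=(\partial_{\lambda_i}\mathcal T_i)^\top(\nabla_{z_i}h_i+\zeta_i),$$

where

$$\zeta_i=\nabla_{z_i}r+\sum_{j\in\mathrm{ch}(i)}\Big[\nabla_{z_i}h_j+(\partial_{z_i}\mathcal T_j)^\top(\nabla_{z_j}h_j+\zeta_j)\Big].$$

Define $p_i$ by $1/p_i=1/4+\mathrm{ht}(i)/(4D)$, and set $\beta_i=\|\zeta_i\|_{p_i}$. Then $2\le p_i\le4$. For $j\in\mathrm{ch}(i)$ we have $\mathrm{ht}(j)\le\mathrm{ht}(i)-1$, so $1/(4D)+1/p_j\le1/p_i$. Hölder's inequality and Assumption 2 give

$$\beta_i\le\delta+\sum_{j\in\mathrm{ch}(i)}\big[W|\Delta_j|+W(W|\Delta_j|+\beta_j)\big].$$

Since $W\ge1$, this proves the recursion. Finally, $1/(4D)+1/p_i\le1/2$, so Hölder's inequality also gives $\|(\partial_{\lambda_i}\mathcal T_i)^\top\zeta_i\|_2\le W\beta_i$. ∎

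### C.2 Proof of Theorem 1 and Corollary 1

We may assume $\delta<\infty$.

**One Block.** By Assumption 1 and $\gamma L\le1$, for fixed $\lambda$,

$$\mathbb E|\Delta_i-\gamma g_i^{\rm loc}|^2\le|\Delta_i|^2-\gamma(2-\gamma L)\langle\mathbb Eg_i^{\rm loc},\Delta_i\rangle\le(1-\gamma\mu)|\Delta_i|^2 .$$

Let $x_i^t=(\mathbb E|\Delta_i^t|^2)^{1/2}$ and $y_i^t=(\mathbb E\beta_i(\lambda^t)^2)^{1/2}$, with expectations over the whole run. The projection acts blockwise, is non-expansive and fixes $\lambda^\circ$. Minkowski's inequality and Lemma 1 give

$$x_i^{t+1}\le\big(1-\tfrac{\gamma\mu}2\big)x_i^t+\gamma Wy_i^t,\qquad y_i^t\le\delta+\sum_{j\in\mathrm{ch}(i)}\big(2W^2x_j^t+Wy_j^t\big).$$

All these quantities are finite, by induction on $t$ and on the height.

**Weighting by Height.** Set $X_t=\max_iB^{-\mathrm{ht}(i)}x_i^t$ and $Y_t=\max_iB^{-\mathrm{ht}(i)}y_i^t$. Children have smaller height, so

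$$Y_t\le\delta+\frac nB\big(2W^2X_t+WY_t\big).$$

Since $nW/B\le1/2$, we get $Y_t\le2\delta+4nW^2X_t/B$. Since $4nW^3/B\le\mu/4$, it follows that

$$X_{t+1}\le\big(1-\tfrac{\gamma\mu}{4}\big)X_t+2\gamma W\delta .$$

Hence $X_T\le e^{-\gamma\mu T/4}|\Delta^0|+8W\delta/\mu$. The theorem follows from $(\mathbb E|\Delta^T|^2)^{1/2}\le\sqrt nB^{D-1}X_T$ and $\sqrt n\max(1,8W/\mu)\le B$.

**KL Divergence.** Assumption 2 gives

$$\mathrm D_{\rm KL}(q_\lambda,\pi)=\sum_i\mathbb Eh_i+\mathbb Er\le W|\Delta|^2+\sup|r|.\tag{3}$$

When $r=0$ and $\gamma=1/L$, the expected divergence is at most $WB^{2D}|\Delta^0|^2e^{-T/(2\kappa)}$. This proves Corollary 1. ∎

### C.3 Proof of Proposition 1

Drop the index $i$ from $u,a,b,\phi,h$ and $\Delta$, and let $\lesssim$ hide a factor $ce^{cS}$. Let $\sigma$ and $\sigma^\circ$ be the conditional scales under $\lambda$ and $\lambda^\circ$. Set

$$y=\langle a-a^\circ,\phi\rangle,\qquad x=\langle b-b^\circ,\phi\rangle,\qquad w=\frac{z_i-\langle a^\circ,\phi\rangle}{\sigma^\circ}=e^xu+\frac y{\sigma^\circ}.$$

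Then $|x|\le2S$, $x^2+y^2\le|\Delta|^2$, and

$$h=\frac{w^2-u^2}2-x,\qquad\partial_{z_i}h=\frac w{\sigma^\circ}-\frac u\sigma=\frac{(e^{2x}-1)u}{\sigma}+\frac y{(\sigma^\circ)^2},\qquad\partial_{\lambda_i}\mathcal T_i=(\phi,\sigma u\phi).$$

**Assumption 1.** Conditionally on the parents,

$$\mathbb E\langle g^{\rm loc},\Delta\rangle=\mathbb E[(y+\sigma ux)\,\partial_{z_i}h]=\frac{y^2}{(\sigma^\circ)^2}+x(e^{2x}-1)\ge e^{-4S}(x^2+y^2),$$

and $\mathbb E|g^{\rm loc}|^2\lesssim x^2+y^2$. Averaging over the parents, with $\mathbb E(x^2+y^2)\ge\nu|\Delta|^2$, gives $\mu$ and $L$.

**Assumption 2.** Conditionally on the parents,

$$\mathbb Eh=\tfrac12(e^{2x}-1)-x+\tfrac12(y/\sigma^\circ)^2\lesssim|\Delta|^2.$$

For a parent $j$, write $\phi'=\partial_{z_j}\phi$. Then $\partial_{z_j}\mathcal T_i=\langle a+\sigma ub,\phi'\rangle$ and

$$\partial_{z_j}h=\frac u\sigma\langle a-a^\circ,\phi'\rangle-(\partial_{z_i}h)\langle a^\circ,\phi'\rangle+(u^2-1)\langle b-b^\circ,\phi'\rangle+(u^2-w^2)\langle b^\circ,\phi'\rangle .$$

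We have $|w-u|+|\partial_{z_i}h|\lesssim(1+|u|)|\Delta|$ and $|w|\lesssim|u|+R$. Hence $|\partial_{z_j}h|\lesssim K(1+R)(1+|u|)^2|\Delta|$. The bound on $W$ follows from $\|u\|_p\le\sqrt p$. ∎

### C.4 Proof of Theorem 2

**The Estimators.** The middle conditionals cancel in the density ratio, so

$$\log\frac{q_\lambda}{\pi}(z)=\Delta_1z_1+\Delta_2\langle z_D,\mathbf e(z_{D-1})\rangle-\tfrac12\big(|\lambda|^2-|\lambda^\circ|^2\big).$$

Let $\xi=\langle u_D,\mathbf e(z_{D-1})\rangle$ and $\xi'=\langle u_D,\mathbf e'(z_{D-1})\rangle$. By rotation invariance, $u_1,\xi,\xi'$ are independent standard normals for every $\lambda$.

Along the flow, $\langle z_D,\mathbf e(z_{D-1})\rangle=\lambda_2+\xi$ and $\partial z_{D-1}/\partial\lambda_1=J:=2^{D-2}$. The score is $(u_1,\xi)$. Therefore $F=|\Delta|^2/2$ and

$$g^{\rm STL}=(\Delta_1+J\Delta_2\xi',\ \Delta_2),\qquad g^{\rm std}=(\Delta_1+u_1+J\Delta_2\xi',\ \Delta_2+\xi).$$

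The local estimators are $\Delta_1$ and $\Delta_2$. The derivatives of the $\mathcal T_i$ have norm at most 2. The nonzero derivatives of the $h_i$ are $\Delta_1$, $\Delta_2\mathbf e$ and $\Delta_2\xi'$. This verifies the assumptions.

With STL and $\gamma=1$, the first step sets $\Delta_2=0$ and the second sets $\Delta_1=0$. This proves part 1.

**The Second Coordinate Stays Inexact.** Let $P_\beta$ be the joint law of the seed and the $N$ second coordinates of the standard gradient when $\lambda_2^\circ=\beta$. Since the optimizer is coordinatewise, $P_\beta$ does not depend on $\lambda_1^\circ$. The chain rule gives $\mathrm D_{\rm KL}(P_0,P_\beta)=N\beta^2/2$. By Pinsker's inequality,

$$\mathrm{TV}(P_0,P_\beta)\le|\beta|\sqrt N/2.\tag{4}$$

Take $\beta=1/\sqrt N$, so that the distance is at most $1/2$. Under one of $P_0$ and $P_\beta$, the output has $|\Delta_2|\ge1/(2\sqrt N)$ with probability at least $1/4$. This gives the bound $1/(32N)$.

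Next let $\eta=1/(64N^{3/2})$. Consider the $8N$ disjoint open intervals of radius $\eta$ centered at $2\eta,4\eta,\dots,16N\eta$. The second coordinates of the queries visit at most $N$ of them. So one interval, with center $\beta$, is visited with $P_0$-probability at most $1/8$.

Fix $\lambda_2^\circ=\beta$. Since $\beta\le1/(4\sqrt N)$, (4) shows that the event

$$E=\{|\Delta_2^t|\ge\eta\text{ for all }t\le N\}$$

has probability at least $3/4$.

**The First Coordinate Learns Little.** Condition on the seed and on $\xi^1,\dots,\xi^N$. These determine every $\Delta_2^t$, and hence $E$. The first coordinate then observes $\lambda_1^t-\lambda_1^\circ$ plus independent Gaussian noise of variance $1+J^2(\Delta_2^t)^2$.

On $E$, the KL divergence between the laws of these observations for $\lambda_1^\circ=1$ and $\lambda_1^\circ=-1$ is at most $2N/(J\eta)^2$. Their total variation distance is therefore at most

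$$\frac{\sqrt N}{J\eta}=\frac{64N^2}{J}\le\frac12\qquad\text{when }N\le2^{(D-9)/2}.$$

Averaged over the two signs, the output has $|\Delta_1|\ge1$ with conditional probability at least $1/4$. For one of the signs, $\mathbb EF\ge\frac12\cdot\frac34\cdot\frac14=\frac3{32}$. ∎

### C.5 Proof of Theorem 3

We use three classical facts about polynomials on $[-1,1]$.

- The orthonormal Legendre polynomial of degree $m$ is bounded by $\sqrt{2m+1}$.
- A polynomial $f$ of degree at most $M$ satisfies Markov's inequality, $\sup|f'|\le M^2\sup|f|$.
- If $f$ is holomorphic and bounded by $Q$ inside the ellipse $\{\cos(\theta+\mathrm i\tau):\theta\in\mathbb R\}$, its $m$th Chebyshev coefficient is at most $2Qe^{-\tau m}$ in modulus (Trefethen, 2013, Theorem 8.1).

For a function $f(z_i,z_{\mathrm{pa}(i)})$, write $q_f=e^f/\int e^f\,dz_i$, and let $\mathbb E_f$ denote expectation over $z_i\sim q_f$.

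**Lemma 2.** *Suppose $|f-\tilde f|\le a_0$, $|\partial_j(f-\tilde f)|\le a_1$ and $|\partial_j\tilde f|\le a_2$ everywhere. Then*

$$|\log(q_f/q_{\tilde f})|\le2a_0,\qquad |\partial_j\log(q_f/q_{\tilde f})|\le2a_1+a_0a_2.$$

*Proof.* The first claim and the case $j=i$ are immediate. For a parent $j$, the derivative equals

$$\partial_j(f-\tilde f)-\mathbb E_f\,\partial_j(f-\tilde f)-(\mathbb E_f-\mathbb E_{\tilde f})\,\partial_j\tilde f.$$

The last term is $\int_0^1\mathrm{Cov}_{\tilde f+t(f-\tilde f)}(\partial_j\tilde f,f-\tilde f)\,dt$, which has modulus at most $a_0a_2$. ∎

Throughout, set

$$b=G+2,\qquad P=(M+1)^{k+1},\qquad W=4be^{2b}M^2P^2,\qquad\mu=e^{-2b(k+1)},\qquad L=W^4/\mu .$$

Write $f=\langle\lambda_i,\psi_i\rangle$ and $f_\Delta=\langle\Delta_i,\psi_i\rangle$. We have $|\psi_i|\le P$, because $\sum_{m\le M}(2m+1)=(M+1)^2$. Steps 1 and 2 hold for any $\lambda^\circ\in\Lambda$.

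**Step 1: Assumption 2.** The Lebesgue density $q_f$ is at least $e^{-2b}/2$. Let $\partial$ denote differentiation in $\lambda_i$ or in a parent. Differentiating $\int_{-1}^{\mathcal T_i}q_f=u_i$ gives

$$\partial\mathcal T_i=-\frac1{q_f(z_i)}\int_{-1}^{z_i}(\partial f-\mathbb E_f\partial f)\,q_f .\tag{5}$$

Thus $|\partial\mathcal T_i|\le4e^{2b}\sup|\partial f|\le4e^{2b}\max(P,M^2b)\le W$.

Lemma 2 with $a_0=P|\Delta_i|$, $a_1=M^2P|\Delta_i|$ and $a_2=M^2b$ bounds every partial derivative of $h_i$ by $(2+b)M^2P|\Delta_i|\le W|\Delta_i|$.

The conditional mean of $h_i$ is a Bregman divergence of the log-normalizer, whose Hessian is $\mathrm{Cov}(\psi_i)\preceq P^2\mathbf I$. Hence $\mathbb Eh_i\le P^2|\Delta_i|^2/2$.

**Step 2: Assumption 1.** We have $\partial_{z_i}h_i=\partial_{z_i}f_\Delta$. The integral in (5) vanishes at $z_i=\pm1$, so integration by parts gives

$$\mathbb E_f\langle g_i^{\rm loc},\Delta_i\rangle=\mathrm{Var}_f(f_\Delta).$$

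Relative to the uniform law, $q_f$ has density at least $e^{-2b}$. Also, $f_\Delta$ has uniform mean zero in $z_i$. So $\mathrm{Var}_f(f_\Delta)$ is at least $e^{-2b}$ times the uniform mean of $f_\Delta^2$ in $z_i$.

The law of each parent given the earlier parents is a mixture of conditionals of the flow. Hence the parents have joint density at least $e^{-2bk}$ relative to the uniform law. By orthonormality,

$$\langle\mathbb Eg_i^{\rm loc},\Delta_i\rangle\ge\mu|\Delta_i|^2.$$

Step 1 gives $|g_i^{\rm loc}|^2\le W^4|\Delta_i|^2=L\mu|\Delta_i|^2$, which completes the verification.

**Step 3: The Reference Parameter.** Let $\pi_S$ be the marginal of $\pi$ on $S=\mathrm{pa}(i)\cup\{i\}$, and put $\chi_i=\log\pi_S-\log\pi_S(0)$. Then $\pi(z_i\mid z_{\mathrm{pa}(i)})=q_{\chi_i}$. Moreover, $\partial_j\chi_i=\mathbb E_\pi[\partial_jU\mid z_S]$ has modulus at most $G$.

Let $\hat\chi_i$ be the tensor Chebyshev series of $\chi_i$, truncated to degree $M$ in each variable. Suppose $\eta\in(0,1]$ bounds $|\hat\chi_i-\chi_i|$ and $|\partial_j(\hat\chi_i-\chi_i)|$ for all $i$ and $j$.

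Subtract from $\hat\chi_i$ its uniform mean in $z_i$. The result lies in the span of $\psi_i$ and is bounded by $G+2\eta\le b$. It therefore defines a parameter $\lambda_i^\circ\in\Lambda_i$. Applying Lemma 2 to each of the $d$ factors gives

$$\sup|r|\le2d\eta,\qquad\delta\le db\eta .$$

By orthonormality, every $\lambda_i\in\Lambda_i$ has norm at most $b$, so $|\lambda^0-\lambda^\circ|\le2bd$. Take $\gamma=1/L$ and $T=\lceil4\kappa\log(1/\eta)\rceil$. Theorem 1 and (3) yield

$$\mathbb E\,\mathrm D_{\rm KL}(q_{\lambda^T},\pi)\le WB^{2D}(3db\eta)^2+2d\eta .$$

Each of $W$, $1/\mu$ and $\kappa$ is at most $(2e^GM)^{ck}$. Hence

$$\mathbb E\,\mathrm D_{\rm KL}(q_{\lambda^T},\pi)\le(2d)^{cD}(2e^GM)^{ckD}\,\eta,\qquad T\le(2e^GM)^{ck}\log(e/\eta).\tag{6}$$

It remains to bound $\eta$. Let $\alpha_{i,m}$ be the Chebyshev coefficients of $\chi_i$. By Markov's inequality, we may take for $\eta$ any upper bound on

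$$\max_i\sum_{|m|_\infty>M}|m|_\infty^2\,|\alpha_{i,m}|.\tag{7}$$

**Step 4: Smooth Posteriors.** The function $\theta\mapsto\chi_i(\cos\theta)$, with the cosine applied coordinatewise, is smooth and periodic. Its Fourier coefficients therefore decay faster than every power. For each $a>0$, we may take $\eta=M^{-a}$ once $M$ is large.

For $a>ckD$, (6) shows that $M=O(\epsilon^{-1/(a-ckD)})$ suffices. Since $a$ is arbitrary, $T\le\epsilon^{-o(1)}$. This proves part 1.

**Step 5: Analytic Posteriors.** Put $\omega'=\min\{\omega,1/(2G(k+1))\}$. Let $w\in\mathbb C^S$ have every coordinate at distance less than $\omega'$ from $[-1,1]$, and let $x$ be the nearest point of the cube. Then

$$\frac{\pi_S(w)}{\pi_S(x)}=\mathbb E_\pi\big[e^{U(w,z_{S^c})-U(x,z_{S^c})}\,\big|\,z_S=x\big].$$

The exponent has modulus at most $G(k+1)\omega'\le1/2$. So the ratio is within $e^{1/2}-1<2/3$ of one, and the same holds along the segment from $x$ to $w$. Thus $\pi_S$ has no zeros on this convex domain, and $\chi_i$ extends holomorphically with $|\chi_i|\le Q:=G(k+1)+2$.

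Let $\tau=\omega'/2$. The ellipse with parameter $\tau$ lies within $e^\tau-1<\omega'$ of $[-1,1]$. Applying the coefficient bound in each variable gives $|\alpha_{i,m}|\le2^{k+1}Qe^{-\tau|m|_1}$.

We have $x^2e^{-\tau x/4}\le9/\tau^2$ for $x\ge0$, and $\sum_me^{-\tau|m|_1/4}\le(5/\tau)^{k+1}$. Hence (7) is at most

$$\eta=Q\,(10/\tau)^{k+3}e^{-\tau M/2}.$$

Let $A=2e^Gk\omega^{-1}(D\log(2d)+\log(1/\epsilon))$, so that $A\ge3$. Each of $1/\tau$, $Q$, $G$, $kD$, $D\log(2d)$ and $\log(1/\epsilon)$ is at most $cA$. Taking logarithms in (6), the error is at most $\epsilon$, and $\eta\le1$, as soon as $M\ge cA^3\log(AM)$.

This holds for $M=\lceil A^{c'}\rceil$ with a large universal constant $c'$. Since $\log(1/\eta)\le M$, (6) gives $T\le A^{ck}$. Each conditional has at most $(M+1)^{k+1}\le A^{ck}$ parameters. ∎

### C.6 Proof of Theorem 4 and Corollary 2

**Theorem 4.** Let $V=-\log\pi$ and $q=q_{\lambda^*}$. Up to a constant, $F(\lambda)=\mathbb EV(m+Cu)-\log\det C$.

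A parameter direction $\theta=(\dot m,\dot C)$ moves samples with velocity $v(z)=\dot m+A(z-m)$, where $A=\dot CC^{-1}$. Differentiating $\log q_\lambda(m+Cu)=\log\varphi(u)-\log\det C$ gives

$$\langle g^{\rm std},\theta\rangle=\langle v,\nabla V\rangle-\mathrm{tr}A,\qquad\langle s,\theta\rangle=-\frac{\mathrm{div}(qv)}{q}.$$

Take a second direction $\theta'$, with corresponding $v'$ and $A'$. Integration by parts gives

$$\mathbb E\big[\langle g^{\rm std},\theta\rangle\langle s,\theta'\rangle\big]=\mathbb E\langle v',\nabla^2V\,v\rangle+\mathbb E\langle Av',\nabla V\rangle.$$

This step is justified because all the integrands involved grow at most quartically.

The field $Av'$ is the velocity of the direction $(A\dot m',\dot CC^{-1}\dot C')$. This direction belongs to the family, since diagonal matrices and lower triangular matrices are each closed under products and inverses. Stationarity in this direction says that $\mathbb E\langle Av',\nabla V\rangle=\mathrm{tr}(AA')$.

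Differentiating $F$ twice gives

$$\theta^\top H\theta'=\mathbb E\langle v',\nabla^2V\,v\rangle+\mathrm{tr}(AA').$$

Therefore $\mathbb E\,g^{\rm std}s^\top=H$. Both $g^{\rm std}$ and $s$ have mean zero, and $g^{\rm STL}=g^{\rm std}-s$. Hence $\mathrm{Cov}\,g^{\rm STL}=\mathrm{Cov}\,g^{\rm std}-2H+\mathcal I$. Multiplying by $H^{-1}/2$ and taking traces gives the risk identity. ∎

**Corollary 2, Location.** Let $\Sigma=CC^\top$. The location blocks of $H$ and $\mathcal I$ are $\mathbb E\nabla^2V$ and $\Sigma^{-1}$. Also, $\nabla_\Sigma F=\frac12(\mathbb E\nabla^2V-\Sigma^{-1})$. So stationarity makes the diagonals of these two blocks equal in both families. The corresponding diagonal entries of $2H-\mathcal I$ are $(\Sigma^{-1})_{ii}>0$.

**Corollary 2, Scale.** Take $\theta=(0,CN)$, and let $N_s=(N+N^\top)/2$. The score in this direction is $u^\top Nu-\mathrm{tr}N$, so $\theta^\top\mathcal I\theta=2\,\mathrm{tr}N_s^2$.

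In the mean-field family, $N=N_s$. In the full-rank family, $F$ is a function of $(m,\Sigma)$ that is stationary at $\lambda^*$. Its second derivative along a curve through that point depends only on the velocity of $(m,\Sigma)$. The curves $C(\mathbf I+tN)$ and $C(\mathbf I+tN_s)$ give the same velocity of $\Sigma$. In both families, therefore,

$$\theta^\top H\theta=\mathbb E\langle CN_su,\nabla^2V\,CN_su\rangle+\mathrm{tr}N_s^2\ \ge\ \tfrac12\,\theta^\top\mathcal I\theta,$$

where the inequality uses the convexity of $V$. Thus $2H-\mathcal I$ is positive semidefinite on the scale block. ∎
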